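# The running time of Högberg's inference algorithm: tight bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the time bound for Högberg's inference algorithm for regular tree languages can be improved. The algorithm computes a tree automaton from positive and negative examples of total sizes $n_P$ and $n_N$. It leaves several choices open, and its published bound is $O(n_P^2n_N)$. We study two deterministic versions that differ only in whether a counterexample is searched in pre-order or in post-order. For alphabets of bounded rank, we implement the post-order version in time $O((n_P+n_N|A|)\log^2n_P)$, where $A$ is the output automaton. This is in $O(n_Pn_N\log^2n_P)$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove two lower bounds over a fixed alphabet, for every $\epsilon>0$. The pre-order version has no implementation in time $O((n_P^2n_N)^{1-\epsilon})$. Moreover, no way of making the choices gives time $O(n_P+(n_N|A|)^{1-\epsilon})$. Both bounds hold even if only the number of output states is required.

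## 1 Introduction

We study the time complexity of the inference algorithm of Högberg (2011). Given disjoint finite sets of trees $P$ and $N$, the algorithm maintains a partition of the subtrees of $P$, whose blocks are the states of a nondeterministic automaton. While this automaton accepts a tree in $N$, the algorithm chooses an accepting run, chooses a node at which the run goes beyond the evidence in $P$, and splits a block accordingly. Such a node is called a *generalisation*. Högberg's Theorem 3.12 bounds the running time by $O(n_P^2n_N)$. We know of no later improvement, and of no lower bound.

Whether the bound can be improved turns out to depend on the choice of generalisation. Suppose that runs are built from the first transitions that fit, in input order. Let PRE choose the first generalisation in pre-order, and POST the first in post-order. The two versions may return different automata. For a suitable fixed alphabet and total input size $n$, our results give the following worst-case times.

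| Choices | Upper bound | Lower bound under SETH |
|---|---|---|
| PRE | $O(n^3)$ (Högberg 2011) | $n^{3-o(1)}$ (Theorem 5.3) |
| POST | $O(n^2\log^2 n)$ (Theorem 3.3) | $n^{2-o(1)}$ (Theorem 4.3) |
| Left to the implementer | $O(n^2\log^2 n)$ (Theorem 3.3) | $n^{2-o(1)}$ (Theorem 4.3) |

The theorems are finer than the table. Up to logarithmic factors, a whole execution of POST costs no more than reading the input and running the final automaton $A$ once on $N$ in the standard way. Under SETH, this is optimal up to subpolynomial factors for every polynomial relation between $n_N$ and $|A|$. In the same sense, Högberg's bound is optimal for PRE for every polynomial relation between $n_N$ and $n_P$.

### 1.1 Partition refinement

Högberg's algorithm is a form of counterexample-guided abstraction refinement (Clarke *et al.* 2003). Seipp, von Allmen and Helmert (2020) accelerate such refinement in planning by updating search information after each split, instead of recomputing it. Our implementation follows the same principle.

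We also use two classical techniques. One is the smaller-half rule of Hopcroft (1971) and Paige and Tarjan (1987), which Abdulla, Högberg and Kaati (2007) applied to tree automata. The other is propagation in the style of Horn satisfiability (Dowling and Gallier 1984). What we add is an analysis that charges the work on $N$ to the transitions of the *final* automaton.

### 1.2 Lower bounds

Groote, Martens and de Vink (2023) prove an $\Omega(n\log n)$ bound for computing bisimulation by partition refinement. Groote and Martens (2024) prove a quadratic bound for simulation under SETH. Bateni *et al.* (2024) give a conditional lower bound for computing the output of a particular heuristic, namely average-linkage clustering. Our reductions start from the orthogonal vectors problem (Williams 2005).

The closest results are the conditional lower bounds for membership in regular expressions and nondeterministic automata (Backurs and Indyk 2016; Bringmann *et al.* 2023). They do not directly apply to a learner, which is not handed an automaton and may steer towards hypotheses that are easy to test. Indeed, the subtree acceptor of $P$ is consistent with the sample and can be built in near-linear time. The task in Section 4 is therefore to force *every* execution to solve a hard membership problem.

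## 2 Preliminaries

### 2.1 Trees and automata

We write $[d]$ for $\{1,\dots,d\}$. A tree over a ranked alphabet is written $f[t_1,\dots,t_k]$. The $i$th child of a node $v$ is $vi$, and $t/v$ is the subtree of $t$ at $v$. Replacing the direct subtree $t/i$ by $u$ gives $t[\![i\leftarrow u]\!]$. For a unary symbol $h$, the tree $h^l[t]$ consists of $l$ copies of $h$ above $t$.

A tree automaton has transitions $f(B_1,\dots,B_k)\to B$. A *run* assigns states to the nodes of a tree in accordance with the transitions, and is *accepting* if the root receives a final state. The size $|A|$ counts one for each state and $k+1$ for each transition of rank $k$.

A *sample* is a pair $(P,N)$ of disjoint finite nonempty sets of trees, given as lists. Their total numbers of nodes are $n_P$ and $n_N$, and we assume $n_P\ge2$. Throughout, $S$ is the set of subtrees of trees in $P$.

Consider a partition of $S$ in which $P$ is a union of blocks, and write $[t]$ for the block of $t$. The associated *hypothesis* is the automaton whose states are the blocks and whose final states are the blocks inside $P$. Each $t=f[t_1,\dots,t_k]\in S$ contributes the transition
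$$f([t_1],\dots,[t_k])\to[t],$$
and is called a *witness* of it. There are no other transitions, so the hypothesis has size $O(n_P)$.

### 2.2 The inference algorithm

**Definition 2.1 (Högberg 2011).** Let $r$ be a run of the hypothesis on a tree $s$. The *basis* of each node is defined bottom-up. For a node $v$ with label $f$ of rank $k$, consider the set
$$\{f[t_1,\dots,t_k]\in r(v)\mid t_i\in \mathit{basis}(vi)\text{ for all }i\in[k]\}.$$
If this set is nonempty, it is $\mathit{basis}(v)$. Otherwise $v$ is a *generalisation*, and $\mathit{basis}(v)=r(v)$.

Thus $\mathit{basis}(v)$ is always a nonempty subset of $r(v)$.

**Algorithm 1 (Högberg 2011).**

1. Start with the blocks $P$ and $S\setminus P$, omitting the latter if it is empty.
2. If the hypothesis rejects all of $N$, return it. Otherwise choose an accepted $s\in N$.
3. Choose an accepting run $r$ on $s$.
4. Choose a generalisation $v$.
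5. Choose a witness $t$ of the transition that $r$ uses at $v$.
6. While there are $i$ and $u\in\mathit{basis}(vi)$ with $t/i\notin\mathit{basis}(vi)$ and $t[\![i\leftarrow u]\!]\in r(v)$, replace $t$ by $t[\![i\leftarrow u]\!]$.
7. Choose $i$ with $t/i\notin\mathit{basis}(vi)$.
8. Split $r(vi)$ into $\{u\in r(vi)\mid t[\![i\leftarrow u]\!]\in r(v)\}$ and the remainder. Go to step 2.

By Högberg's Invariants 3.7 and 3.8, the choices are always possible and both parts in step 8 are nonempty. An *execution* is any sequence of permitted choices, continued until termination.

Call a node $v$ *exact* if $s/u\in r(u)$ for every node $u$ at or below $v$. Induction on height gives the following.

**Lemma 2.2.** *An exact node $v$ has basis $\{s/v\}$ and is not a generalisation. A node whose children are all exact is either exact or a generalisation.*

We now fix the choices. Order $S$ by first occurrence when the trees of $P$ are traversed in turn, each in post-order. A tree $f[t_1,\dots,t_k]\in S$ *fits* a node $v$ of $s$ if $v$ has label $f$ and, for each $i$, some run on $s/vi$ has $[t_i]$ at its root.

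**Definition 2.3 (PRE and POST).** The *first-fit run* on an accepted tree is built top-down by selecting a tree $t_v$ for each node $v$ and setting $r(v)=[t_v]$. At the root, select the first tree of $P$ that fits. At a child $vi$, select the first tree of $[t_v/i]$ that fits.

Both PRE and POST take the first accepted tree in step 2, the first-fit run in step 3, and $t_v$ in step 5. In steps 6 and 7 they take the least eligible index and the first eligible tree. In step 4, PRE takes the first generalisation in pre-order and POST the first in post-order.

For a fixed alphabet, the fitting relation and all bases can be computed bottom-up in time $O(n_Pn_N)$ per iteration. Hence PRE meets Högberg's bound of $O(n_P^2n_N)$.

### 2.3 Orthogonal vectors

We measure time on a word RAM. SETH (Impagliazzo and Paturi 2001) asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Our reductions are deterministic, so our lower bounds also cover bounded-error randomised algorithms if SETH is assumed for these.

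A pair or triple of vectors in $\{0,1\}^d$ is *orthogonal* if there is no coordinate in which all of them are 1. The next lemma is the standard reduction of Williams (2005), with unequal set sizes.

**Lemma 2.4.** *Assume SETH and let $\beta,\epsilon>0$. There is a constant $c$ such that, for sets $X,Y,Z\subseteq\{0,1\}^d$ with $|X|=|Z|=m$, $|Y|=\Theta(m^\beta)$ and $d=O(\log^c m)$, no algorithm decides*

1. *in time $O(m^{1+\beta-\epsilon})$ whether $X\times Y$ contains an orthogonal pair, or*
2. *in time $O(m^{2+\beta-\epsilon})$ whether $X\times Y\times Z$ contains an orthogonal triple.*

*Proof.* After adding $O(1)$ dummy variables, divide the variables of a $k$-CNF formula into groups of sizes $\mu$ and $\lceil\beta\mu\rceil$, with a third group of size $\mu$ for part 2. Put $m=2^\mu$. Each assignment to a group gives a vector with one coordinate per clause, which is 0 exactly if the assignment makes a literal of that clause true. To keep the vectors distinct, add one coordinate per variable, holding its value if it belongs to the group and 0 otherwise.

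Orthogonal tuples correspond to satisfying assignments, and $d=O(\log^k m)$. The stated running times would decide $k$-SAT in time $O(2^{(1-\delta)\nu})$, with $\delta>0$ depending only on $\beta$ and $\epsilon$. Take $c=k$ large enough to contradict SETH. □

## 3 A near-quadratic implementation

We implement POST by maintaining, for every node of $N$, the transitions that can be used there. A *dictionary* below is a balanced search tree. Hidden constants in this section depend polynomially on the maximal rank, and not on the number of symbols.

**The partition.** We number the trees of $S$ in order, and store them in a dictionary keyed by root symbol and the numbers of the direct subtrees. Each tree keeps a list of the trees that have it as a direct subtree. For every node of $N$, we record the number of its subtree if that subtree is in $S$.

Every block has a *name*. When a block is split, a part of at most half its size receives a fresh name, and the other part keeps the old one. The *signature* of a tree is the transition that it witnesses, written with names in place of blocks. We maintain the following subsets of $S$, accessed through dictionaries:

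- each block;
- the witnesses of each current signature;
- each nonempty set $E(C,B,B')=\{u\in B\mid C[u]\in B'\}$, where $B,B'$ are named blocks and $C=f[t_1,\dots,\square,\dots,t_k]$ is a tree of $S$ with one direct subtree replaced by a hole.

A tree of rank $k$ accounts for $k$ entries in the sets $E$, and these change only when its signature does. For each name and argument position, we also list the current signatures having that name in that position.

Each subset is stored as a binary trie on the numbers of its elements, with an element count at every trie node. Insertion, deletion and finding the first element take time $O(\log n_P)$. If $U\subseteq V$, we can list $V\setminus U$ in time $O(\log n_P)$ per element, by descending both tries only where the counts differ.

**The negative examples.** Say that $B$ is *reachable at* a node $v$ of $N$ if some run on the subtree at $v$ has $B$ at its root. For each node $v$ and name $B$, we keep a flag, intended to record reachability, and a dictionary $T(v,B)$. This dictionary holds the current signatures $f(B_1,\dots,B_k)\to B$ such that $v$ has label $f$ and every pair $(vi,B_i)$ is flagged. A signature is keyed by its first witness. For each root $v$, we also maintain the union of the $T(v,B)$ over final $B$.

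These data are initialised bottom-up. When a part of $B$ receives the fresh name $B'$, we update the partition data and then proceed as follows.

- **U1.** For every $v$, copy the flag of $(v,B)$ to $(v,B')$ and create an empty $T(v,B')$.
- **U2.** Remove every signature whose witness set has changed from all the dictionaries $T$. Then insert those that still have witnesses, and all new signatures, wherever the present flags allow.
- **U3.** While some flagged pair $(v,B'')$ has an empty dictionary, clear its flag. If $v$ is the $i$th child of $u$, remove every signature with $i$th argument $B''$ from the dictionaries of $u$.

In U3, we only need to examine the pairs created in U1 and those whose dictionaries have lost an entry.

### 3.1 Correctness

**Invariant 3.1.** *At step 2, a pair $(v,B)$ is flagged if and only if $B$ is reachable at $v$.*

*Proof.* This holds initially. A run of the refined hypothesis becomes a run of the previous one when the two new blocks are reunited. Hence every reachable pair is flagged after U1.

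Consider the first time that U3 clears a reachable pair. The pair has a transition whose arguments are reachable, and these are still flagged. Its dictionary is therefore nonempty, a contradiction.

Conversely, when U3 ends, every flagged pair has a transition whose arguments are flagged. By induction on the height of $v$, every flagged pair is reachable. □

It follows that the least key of $T(v,B)$ is the first tree of $B$ that fits $v$. We can thus read off the first accepted tree $s$ and its first-fit run $r$.

By Lemma 2.2, the first generalisation in post-order is the first node $v$ with $s/v\notin r(v)$, and its children have the bases $\{s/vi\}$. No other bases are needed, and steps 6 and 7 require only $O(1)$ dictionary searches. The set selected in step 8 is one of the stored sets $E(C,r(vi),r(v))$. We compare its size with that of $r(vi)$, and list and rename the smaller part.

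### 3.2 Complexity

**Lemma 3.2.** *During an execution with output $A$, the signature of each tree changes $O(\log n_P)$ times, and only $O(|A|\log n_P)$ distinct signatures occur.*

*Proof.* Whenever the name of a tree's block changes, the size of that block is at least halved. A signature of rank $k$ therefore changes at most $(k+1)\log_2n_P$ times.

Suppose that two trees witness the same transition of $A$. Blocks are never merged, so these trees have shared a block at all times, as have their corresponding direct subtrees. Thus the two trees had the same signature at all times. It suffices to count the signatures of one witness for each transition of $A$. □

**Theorem 3.3.** *For alphabets of bounded rank, POST can be implemented deterministically in time*
$$O\big((n_P+n_N|A|)\log^2n_P\big),$$
*where $A$ is its output. In particular, time $O(n_Pn_N\log^2n_P)$ suffices. The hidden constant is polynomial in the maximal rank.*

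*Proof.* Initialisation takes time $O((n_P+n_N|A|)\log n_P)$. There are fewer than $|A|$ iterations. In each of them, steps 2–7 and U1 take time $O(n_N\log n_P)$.

Listing the smaller parts and updating the partition data costs $O(\log n_P)$ per change of a tree's signature. By Lemma 3.2, the total is $O(n_P\log^2n_P)$.

A signature created by a split contains the fresh name, so it has never occurred before. Its witnesses all come from one old signature, obtained by restoring the old name. Hence U2 handles at most two signatures for each one created, which is $O(|A|\log n_P)$ in total. Each costs $O(n_N\log n_P)$.

A cleared flag is never set again. Therefore U3 handles each combination of a node, a signature and an argument position at most once, at cost $O(\log n_P)$. Both U2 and U3 thus take total time $O(n_N|A|\log^2n_P)$. □

## 4 A quadratic lower bound for all executions

Our two main reductions use the fixed alphabet $\Delta$ with constants $a,b$, unary symbols $\mathtt0,\mathtt1,g,h,p,\#$, and binary symbols $e,f,o,q$. Let $\langle j\rangle$ be the binary numeral of $j$, written as a nonempty chain of symbols $\mathtt0$ and $\mathtt1$ above $a$. Put
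$$c_j=p[\langle j\rangle],\qquad \pi_1=b,\qquad \pi_{i+1}=g[\pi_i].$$
Note that $p[a]$ differs from every $c_j$. Placing $\#[u]$ in $P$ lets us put $u$ in $S$ without making it a positive example.

### 4.1 The sample

Let $X=\{x^1,\dots,x^m\}$ and $Y$ be nonempty subsets of $\{0,1\}^d$, and let $L=d+1$. For $j\in[m]$, define
$$G_j=\{c_j\}\cup\{f[c_j,\pi_i]\mid x^j_i=0\}.$$
For $y\in Y$ with ones in the positions $i_1<\dots<i_k$, define
$$w_y=f[\cdots f[f[p[a],\pi_{i_1}],\pi_{i_2}]\cdots,\pi_{i_k}],\qquad s_y=h^L[q[w_y,w_y]].$$
The sample consists of $N=\{s_y\mid y\in Y\}$ and
$$P=\{h^i[\pi_i]\mid i\in[d]\}\ \cup\ \{h^L[q[u,u']]\mid j\in[m],\ u,u'\in G_j\}\ \cup\ \{\#[s_y]\mid y\in Y\}.$$
These sets are disjoint, because no tree in any $G_j$ contains $p[a]$.

Once the $\pi_i$ are separated and $G_j$ is a block, that block has a loop for each zero of $x^j$. It can then read $w_y$ exactly when $x^j$ and $y$ are orthogonal. The trees $\#[s_y]$ ensure that no execution can find a generalisation inside $w_y$ before such a run exists.

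For $0\le l\le L$, let $H_l=\{u\in S\mid h^l[u]\in P\}$. Inspection of $P$ gives the following facts.

- The $H_l$ are nonempty and pairwise disjoint, and $H_0=P$.
- For $l<L$, we have $h[u]\in H_l$ if and only if $u\in H_{l+1}$.
- We have $\pi_i\in H_i$, and no other subtree of any $s_y$ lies in any $H_l$.
- We have $H_L=\{q[u,u']\mid j\in[m],\ u,u'\in G_j\}$.

### 4.2 Correctness

**Lemma 4.1.** *For $0\le l\le L$, every execution performs at least $l$ iterations. After these, the blocks are $H_0,\dots,H_l$ and one block $D$ containing the rest of $S$.*

*Proof.* This holds for $l=0$. Assume it for some $l<L$, and consider any $s_y$.

All trees of $S$ with root $a$, $p$, $f$ or $q$ lie in $D$. Distinct trees $\pi_i$ share a block only if that block is $D$, and then their successors under $g$, where present, also lie in $D$. The hypothesis is therefore deterministic on $q[w_y,w_y]$. Since this tree belongs to $S$, all its nodes are exact in every run.

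The $h$-transitions are $h(D)\to D$, $h(D)\to H_l$, and $h(H_{i+1})\to H_i$ for $i<l$. So $s_y$ has exactly one accepting run. It assigns $H_0,\dots,H_l$ to the nodes at depths $0,\dots,l$, and $D$ to the remaining $h$-nodes.

All nodes below depth $l$ are exact, and the node at depth $l$ is a generalisation by Lemma 2.2. No node above it is a generalisation, because $h[u]\in H_i$ for every $u\in H_{i+1}$. Step 8 must therefore split off $\{u\in D\mid h[u]\in H_l\}=H_{l+1}$. □

**Lemma 4.2.** *If $X\times Y$ contains no orthogonal pair, every execution returns exactly $m+d+3$ states. Otherwise every execution returns more.*

*Proof.* We show that from iteration $L$ onwards there is a set of *open* indices $j\in[m]$ such that the blocks are:

- $H_0,\dots,H_L$;
- the blocks of a partition of $G_j$, for each open $j$;
- singletons $\{\langle j\rangle\}$, for some of the open $j$;
- one block $D$ containing everything else.

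By Lemma 4.1, this holds after $L$ iterations with no index open. Suppose that it holds, and consider an accepting run on some $s_y$.

The $h$-nodes have the states $H_0,\dots,H_{L-1}$, the $q$-node has state $H_L$, and no $h$-node is a generalisation. The leaves $a$ are exact. So are all nodes in the copies of the $\pi_i$, since the $\pi_i$ lie in distinct blocks. The transition at the $q$-node has a witness $q[u,u']$ with $u,u'\in G_j$ for some $j$.

*Case 1: $j$ is not open.* Both children of the $q$-node have state $D$. Every tree of $D$ with root $f$ has its left subtree in $D$, so all $f$-nodes and $p$-nodes have state $D$. Both copies of $w_y$ are therefore exact, and the $q$-node is the only generalisation.

Step 5 chooses some $q[u,u']$ with $u,u'\in G_{j'}$, where $j'$ is not open. Step 6 changes nothing, since neither $q[w_y,u']$ nor $q[u,w_y]$ is in $S$. For either choice in step 7, step 8 splits $G_{j'}$ off from $D$, and $j'$ becomes open. A run of this kind exists whenever some index is not open.

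*Case 2: $j$ is open.* Every tree of $G_j$ with root $f$ has left subtree $c_j$. Hence all $f$-nodes and $p$-nodes have states contained in $G_j$. At an $f$-node with right subtree $\pi_i$, the only possible witness is $f[c_j,\pi_i]$, so $x^j_i=0$. Thus $x^j$ and $y$ are orthogonal.

The $q$-node is not a generalisation, because $q[u,u']\in H_L$ for all $u,u'\in G_j$. If step 4 chooses an $f$-node, the right subtree of the witness is already in the corresponding basis, so step 8 splits a block inside $G_j$. If it chooses a $p$-node, step 8 splits $\{\langle j\rangle\}$ off from $D$.

Both cases preserve the form of the partition. At termination all indices are open, so there are at least $(L+1)+m+1=m+d+3$ blocks. Without an orthogonal pair, Case 2 never occurs and equality holds.

Conversely, suppose that equality holds. Then each $G_j$ is a block and each $\langle j\rangle$ lies in $D$. If $x^j$ and $y$ were orthogonal, the transitions
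$$p(D)\to G_j,\qquad f(G_j,H_i)\to G_j\ \ (y_i=1),\qquad q(G_j,G_j)\to H_L$$
would give an accepting run on $s_y$, contradicting termination. □

### 4.3 Complexity

Let STATES be the following task: given a sample, report the number of states in the output $A$ of some execution of Algorithm 1. The solver may choose the execution and need not simulate it. Any implementation of Algorithm 1 solves STATES.

**Theorem 4.3.** *Assume SETH and let $\beta,\epsilon>0$. Over the alphabet $\Delta$:*

1. *STATES cannot be solved in time $O(n_P+(n_N|A|)^{1-\epsilon})$, even on samples where every possible output satisfies $n_N=|A|^{\beta+o(1)}$.*
2. *If $\beta\le1$, STATES cannot be solved in time $O((n_Pn_N)^{1-\epsilon})$, even on samples with $n_N=n_P^{\beta+o(1)}$.*

*Proof.* Apply the construction to the instances of Lemma 2.4(1). Then $n_N=m^{\beta+o(1)}$, and both $n_P$ and the construction time are $m^{\max(1,\beta)+o(1)}$.

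The first two families in $P$ have total size $m^{1+o(1)}$. The subtrees of the trees $\#[s_y]$ remain in the blocks $D,H_0,\dots,H_d$, so they witness only $d^{O(1)}$ transitions. Every output has at least $m$ states, and hence $|A|=m^{1+o(1)}$.

By Lemma 4.2, either running time would decide the existence of an orthogonal pair in time
$$m^{\max(1,\beta)+o(1)}+m^{(1+\beta)(1-\epsilon)+o(1)}.$$
This contradicts Lemma 2.4. □

The restriction $\beta\le1$ arises because $P$ contains a copy of $N$. It can be dropped if the rank is allowed to grow slowly. Theorem 3.3 then loses only a polylogarithmic factor, so the bounds still match.

**Proposition 4.4.** *Assume SETH and let $\beta,\epsilon>0$. For alphabets of rank polylogarithmic in $n_P$, STATES cannot be solved in time $O((n_Pn_N)^{1-\epsilon})$, even on samples with $n_N=n_P^{\beta+o(1)}$.*

*Proof.* Use a third constant $a'$ and a symbol $F$ of rank $d+1$. Let $P$ contain $b$, $g[a]$ and $\#[g[a']]$. For each $x\in X$, add $F[t_1,\dots,t_d,a]$, where $t_i=b$ if $x_i=1$ and $t_i=a$ otherwise. For each $y\in Y$, put $F[u_1,\dots,u_d,g[a]]$ in $N$, where $u_i=a$ if $y_i=1$ and $u_i=g[a]$ otherwise.

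In the initial hypothesis, $a$ reaches only $S\setminus P$, while $g[a]$ reaches both states. So some negative example is accepted exactly if there is an orthogonal pair. The output thus has two states exactly if there is none. Since $n_P=m^{1+o(1)}$ and $n_N=m^{\beta+o(1)}$, Lemma 2.4 applies. □

## 5 A cubic lower bound for pre-order selection

The implementation of POST never looks above a generalisation. We now show that the bases above generalisations can carry out a computation. When a basis would become empty, it is reset to a whole block, and this acts as a negation. We use it to make each iteration of PRE solve a new orthogonal vectors instance.

### 5.1 The sample

Let $X,Y,Z\subseteq\{0,1\}^d$ be nonempty, with $|X|=|Z|=m$. List $Z$ as $z^0,\dots,z^{m-1}$, and put $z^m=z^{m-1}$. Define
$$\kappa_j=q[c_{j+1},c_j]\quad(0\le j\le m),\qquad \tau_0=o[a,a],\qquad\tau_1=a.$$
For $x\in\{0,1\}^d$, let
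$$\gamma_x=f[\cdots f[f[a,\tau_{x_1}],\tau_{x_2}]\cdots,\tau_{x_d}].$$
The list $P$ begins with $\kappa_0,\dots,\kappa_m$ and $c_0$, in this order. Its remaining members are the trees $\#[u]$, where $u$ ranges over

- the trees $h[\gamma_x]$ with $x\in X$;
- the trees $e[\kappa_j,\pi_i]$ with $z^j_i=0$;
- the three trees $e[\kappa_0,a]$, $\pi_d$ and $\gamma_{\mathbf 0}$, where $\mathbf 0$ is the zero vector.

Note that $\tau_0$ is the only tree in $S$ with root $o$.

There is a single negative example, assembled from the following parts:
$$\top=o[\tau_0,a],\qquad K=q[\top,p[a]],\qquad R_i=e[K,\pi_i],$$
$$\lambda_{y,i}=\begin{cases}\top&\text{if }y_i=0,\\ o[R_i,a]&\text{if }y_i=1,\end{cases}\qquad M_y=h\big[f[\cdots f[a,\lambda_{y,1}]\cdots,\lambda_{y,d}]\big].$$
List $Y$ as $y^1,\dots,y^{|Y|}$, and put
$$\Phi_0=\tau_0,\qquad\Phi_l=o[\,o[\Phi_{l-1},a],\,M_{y^l}],\qquad\Phi=\Phi_{|Y|}.$$
Finally, $N=\{s\}$ with $s=q[\Phi,p[a]]$. Clearly $s\notin P$.

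The tree $K$ will read the number $j$ of completed iterations, and $R_i$ will read the bit $z^j_i$. Then $M_y$ searches $X$ for a vector that completes $y$ and $z^j$ to an orthogonal triple, and $\Phi$ combines the answers.

### 5.2 Correctness

For $0\le j\le m+1$, let *stage $j$* be the partition with blocks $P,\{c_1\},\dots,\{c_j\}$ and one block $D$ containing the rest. It has $j+2$ blocks, and the algorithm starts at stage 0.

**Lemma 5.1.** *At stage $m+1$, the tree $s$ is rejected. At stage $j\le m$ it is accepted, and the first-fit run selects $\kappa_j$ at every $q$-node. In this run, the root of $\Phi$ is a generalisation with basis $D$ if $X\times Y\times\{z^j\}$ contains an orthogonal triple. Otherwise its basis is $\{\tau_0\}$.*

*Proof.* We first determine the run. A $q$-node can only receive the state $P$. A node of $s$ labelled neither $p$ nor $q$ can only receive $D$. The tree $p[a]$ reaches every $[c_l]$, because $a$ and all numerals are in $D$.

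The left child of each $q$-node has label $o$. Hence $\kappa_l$ can fit a $q$-node only if $c_{l+1}\in D$, that is, if $l\ge j$. At stage $m+1$ there is therefore no run.

Let $j\le m$. The hypothesis has the transition $e(P,D)\to D$. For each of the symbols $a,b,g,h,f,o$ that occurs in $s$, it has the transition with all arguments and target equal to $D$. By induction from the leaves, $\kappa_j$ fits every $q$-node. It is the first tree to do so, and the first-fit run therefore assigns $[c_j]$ to every $p$-node.

We next compute the bases, referring to a subtree of $s$ in place of its root node. Call a node *on* if its basis contains $a$, and *off* otherwise. Leaves labelled $a$ are on. Any other node with state $D$ is on exactly if it is a generalisation. Since $o[a,a]$ is the only tree in $S$ with root $o$, we obtain the following rule.

> An $o$-node is off, with basis $\{\tau_0\}$, if both its children are on. Otherwise it is on, with basis $D$.

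In particular, $\tau_0$ is off and $\top$ has basis $D$. Each $p$-node is a generalisation, since $p[a]\notin S$, and so has basis $[c_j]$. This block contains no $c_l$ other than $c_j$. Hence $K$ has basis $\{\kappa_j\}$. As $\pi_i$ is exact, $R_i$ is on exactly if $e[\kappa_j,\pi_i]\notin S$, that is, if $z^j_i=1$.

It follows that $\lambda_{y,i}$ is off exactly if $y_iz^j_i=1$. Its basis always contains $\tau_0$, and contains $\tau_1$ exactly if $y_iz^j_i=0$.

Number the $f$-nodes of $M_y$ from the bottom. By induction on $i$, the $i$th of them is not a generalisation, and its basis consists of the trees
$$f[\cdots f[a,\tau_{x_1}]\cdots,\tau_{x_i}]$$
with $x\in X\cup\{\mathbf0\}$ and $x_ly_lz^j_l=0$ for all $l\le i$. Indeed, every tree in $S$ with root $f$ is a subtree of some $\gamma_x$ with $x\in X\cup\{\mathbf0\}$, and the zero vector keeps the set nonempty at each step. Consequently, $M_y$ is off exactly if $(x,y,z^j)$ is orthogonal for some $x\in X$.

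Finally, $\Phi_0$ is off, and $\Phi_l$ is on exactly if $\Phi_{l-1}$ is on or $M_{y^l}$ is off. The claim about $\Phi$ follows. □

**Lemma 5.2.** *If $X\times Y\times Z$ contains no orthogonal triple, PRE returns $m+3$ states. Otherwise it returns at most $m+2$.*

*Proof.* Consider stage $j\le m$, and suppose first that $z^j$ belongs to no orthogonal triple. Then $\Phi$ has basis $\{\tau_0\}$. No $\kappa_l$ has left subtree $\tau_0$, so the root of $s$ is a generalisation, and PRE selects it with the witness $\kappa_j$. The right subtree $c_j$ of this witness is in the basis of the right child, and $q[\tau_0,c_j]\notin S$. Thus step 6 changes nothing, step 7 chooses $i=1$, and step 8 splits off
$$\{u\in D\mid q[u,c_j]\in P\}=\{c_{j+1}\}.$$
The algorithm reaches stage $j+1$.

Suppose instead that $z^j$ belongs to an orthogonal triple. The basis of $\Phi$ is then $D$, which contains $c_{j+1}$. So $\kappa_j$ shows that the root of $s$ is not a generalisation. The next node in pre-order is the root of $\Phi$, which is one. Its only witness is $o[a,a]$, so step 8 splits off $\{a\}$. After this, $p[a]$ has no run, and the algorithm stops with $j+3$ states.

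Without an orthogonal triple, the algorithm stops at stage $m+1$ with $m+3$ states. Otherwise the least $j$ for which $z^j$ belongs to such a triple is at most $m-1$, because $z^m=z^{m-1}$. The output then has at most $m+2$ states. □

### 5.3 Complexity

**Theorem 5.3.** *Assume SETH and let $\beta,\epsilon>0$. No algorithm computes the number of states returned by PRE in time $O((n_P^2n_N)^{1-\epsilon})$, even for samples over $\Delta$ with one negative example and $n_N=n_P^{\beta+o(1)}$.*

*Proof.* The construction satisfies $m\le n_P=O(md(d+\log m))$ and $|Y|\le n_N=O(|Y|d^2)$. On the instances of Lemma 2.4(2), we thus have $n_P=m^{1+o(1)}$ and $n_N=m^{\beta+o(1)}$. By Lemma 5.2, such an algorithm would decide the existence of an orthogonal triple in time
$$m^{\max(1,\beta)+o(1)}+m^{(2+\beta)(1-\epsilon)+o(1)},$$
including the construction. This contradicts Lemma 2.4. □

## 6 Future work

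Over a fixed alphabet, we have shown that the product $n_Pn_N$ is optimal for STATES, under SETH, only when $n_N\le n_P^{1+o(1)}$. For larger negative samples, our proof needs a symbol of polylogarithmic rank, and we do not know whether this is necessary. Both main reductions use binary symbols, so the case of strings over a fixed alphabet also remains open.

Theorem 4.3 applies to every distribution on the choices, whereas Theorem 5.3 concerns one deterministic rule. It would be interesting to know whether an execution with uniformly random choices can be sampled in subcubic time.
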